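# The Least Empirical Discrepancy of $k$-wise Independent Samples over Lower Layers

Claude

*Autonomous unpublished manuscript*

**Summary.** Take $n$ uniformly distributed points in the unit square, any $k$ of them independent, and let $\nu_n$ be their normalized empirical process. Under full independence the supremum of $|\nu_n|$ over the lower layers has order $(\log n)^{3/4}$. For fixed $k$, the least possible expectation of this supremum is shown to be $(\log n)^{\eta(k)}$ up to powers of $\log\log n$, where $\eta(k)=0$ for $k\le 3$ and
$$\eta(k)=\frac34-\frac1{4r}\qquad\text{for }2^{r+1}\le k<2^{r+2},\quad r=1,2,\dots.$$
The same holds for subgraphs of Lipschitz functions. Thus the exponent $1/2$ in Dudley's lower bound is best possible for $4\le k\le7$ and rises to $5/8$ at $k=8$, while no fixed $k$ forces the exponent $3/4$. For convex sets in three dimensions, and for boundaries of critical smoothness in higher dimensions, only lower bounds are obtained. Their exponents tend to $3/4$ as $k\to\infty$.

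## 1. Introduction

Let $P$ be Lebesgue measure on $I^d=[0,1]^d$, $d\ge2$. Call $X_1,\dots,X_n$ a *$k$-wise independent sample* if each $X_i$ has law $P$ and any $k$ of them are independent. No relation is assumed between samples of different sizes. Put
$$P_n=n^{-1}\sum_i\delta_{X_i},\qquad \nu_n=n^{1/2}(P_n-P),\qquad \|\mu\|_{\mathcal C}=\sup_{H\in\mathcal C}|\mu(H)|.$$

Let $\mathcal L$ be the class of *lower layers*, the subsets of $I^2$ closed under decreasing either coordinate. Let $\mathcal C(d-1,d,K)$ consist of the sets $\{x\in I^d: x_d\le f(x_1,\dots,x_{d-1})\}$ with
$$\max_{|\alpha|\le d-2}\sup|D^\alpha f|+\max_{|\alpha|=d-2}\operatorname{Lip}(D^\alpha f)\le K.$$
These classes and the convex subsets of $I^3$ are the critical classes of Dudley [5], where measurability of the suprema is also discussed.

For boundaries of less than critical smoothness, Dudley's lower bound [5, Theorem 1] holds for arbitrary points. For the critical classes he used independence, through Poisson processes and stopping sets, to show that
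$$\|\nu_n\|_{\mathcal C}\ge c(\log n)^{1/2}(\log\log n)^{-1/2-\delta}$$
with probability tending to 1, for each $\delta>0$. For $\mathcal L$ and independent points the true order is $(\log n)^{3/4}$. The lower bound is due to Shor [9], and the upper bound to Leighton and Shor [6] and Rhee and Talagrand [8]; see also [11]. Leading constants in related Gaussian problems are studied in [4, 7].

We determine how much independence each improvement of the exponent $1/2$ requires. The function $\eta$ of the Summary begins as follows.

| $k$ | 1–3 | 4–7 | 8–15 | 16–31 | 32–63 |
|---|---|---|---|---|---|
| $\eta(k)$ | $0$ | $1/2$ | $5/8$ | $2/3$ | $11/16$ |

Below, $c$ and $C$ are positive constants which may change from line to line. They may depend on fixed parameters such as $k,K,d$. Neither they nor the meaning of "large $n$" depend on the joint law of the sample.

**Theorem 1.** *Let $k\ge4$, $K>0$ and $\mathcal C=\mathcal L\cap\mathcal C(1,2,K)$. For each $\varepsilon>0$ there is a $c>0$ such that for large $n$, every $k$-wise independent sample in $I^2$ satisfies*
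$$\Pr\{\|\nu_n\|_{\mathcal C}\ge c(\log n/\log\log n)^{\eta(k)}\}\ge1-\varepsilon.$$
*If $k\ge8$, then $c$ can be chosen independently of $\varepsilon$.*

**Theorem 2.** *Let $k\ge1$, $K>0$ and $\mathcal C=\mathcal L\cup\mathcal C(1,2,K)$. For each large $n$ there is an exchangeable $k$-wise independent sample in $I^2$ with*
$$E\|\nu_n\|_{\mathcal C}\le C(\log n)^{\eta(k)}(\log\log n)^2.$$

Theorem 1 is proved in Sects. 2–3 and Theorem 2 in Sects. 4–5.

*Remarks.* For $k\le3$ the matching bound $\|\nu_n\|_{\mathcal C}\ge c$ holds for any $n$ points, by the argument of [5, Sect. 2]. Indeed, on a suitable decreasing segment one can erect at least $cn^{1/2}$ disjoint triangles of area $1/(2n)$, any selection of which may be added to the region below the segment without leaving $\mathcal L\cap\mathcal C(1,2,K)$. Each triangle has $|P_n-P|\ge1/(2n)$, and at least half have the same sign.

For $k=4$ the exponent $1/2$ is to be expected from the fourth moment proof, by Bobkov and Ledoux [3], of the matching lower bound of Ajtai, Komlós and Tusnády [1]. The main content of Theorem 1 is for $k\ge8$. Its proof adds small tents at successive scales, as in [1, 5, 9]. Such a construction concentrates on a small part of the square which depends on the sample. To show that a statistic of degree $j$ behaves typically there, we use its variance, which has degree $2j$.

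Conversely, the proof of Theorem 2 shows that a law on a tree with $2j+1$ prescribed moments may switch, after a rare event, to one with only $j$. An induction from $j$ to $2j+1$ on a tree cut into subtrees was used by Benjamini, Gurel-Gurevich and Peled [2, Theorem 21] for percolation, with a different, algebraic step. For the opposite question, how much independence forces a discrepancy to be small, see Suzuki [10] on boxes. I know of no earlier determination of the least discrepancy over a critical class under limited independence.

**Theorem 3.** *Let $r\ge2$ and $k\ge2^{r+1}$. Let $\mathcal C$ be $\mathcal C(d-1,d,K)$, with $d\ge2$ and $K>0$, or the class of convex subsets of $I^3$. For some $c>0$, uniformly over $k$-wise independent samples,*
$$\Pr\{\|\nu_n\|_{\mathcal C}\ge c(\log n/\log\log n)^{3(r-1)/(4r)}\}\to1.$$

In particular, 16-wise independence gives Dudley's bound for all his critical classes. Theorem 3 is proved in Sect. 6. The best exponents for $d\ge3$, and the best powers of $\log\log n$ for $d=2$, are not determined here.

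## 2. Lemmas: Poisson Comparison and Good Cubes

Fix a Borel set $\Omega\subset I^d$ with $P(\Omega)\le1/2$. A *statistic of degree $k$* is a polynomial of degree at most $k$ in finitely many sums $\sum_i g(X_i)$, where the $g$ are bounded Borel functions vanishing off $\Omega$. It can be evaluated on any finite configuration of points. Let $E_0$ denote expectation for the Poisson process of intensity $nP$.

**(2.1) Lemma.** *If a statistic $Y$ of degree $k$ is nonnegative on all configurations, then $EY\le CE_0Y$ for every $k$-wise independent sample.*

*Proof.* Expanding $Y$ shows that $EY$ is the same as for independent points. Given that $j$ points fall in $\Omega$, their law is the same in the independent and Poisson models. The ratio of the probabilities of this event in the two models is
$$\Pr\{\mathrm{Poisson}(n-nP(\Omega))=n-j\}\big/\Pr\{\mathrm{Poisson}(n)=n\},$$
which is bounded by Stirling's formula. Q.E.D.

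Put
$$Z(g)=\frac{\sum_i g(X_i)-n\int g\,dP}{n^{1/2}\|g\|_{L^2(P)}},\qquad \chi(z)=z^2-z^4/6.$$
We use only functions with $\|g\|_\infty\le n^{1/4}\|g\|_{L^2(P)}$. Under $E_0$, $Z(g)$ then has mean 0, variance 1, and $j$th cumulant at most $n^{-(j-2)/4}$ in absolute value for $j\ge3$. Hence its moments of each order are bounded, and for large $n$
$$E_0\chi(Z(g))\ge3/8.\tag{2.2}$$

Fix $r\ge1$. Let $q$ be the largest perfect square with $q^r\le \log n/(40d(r+1)\log\log n)$, and put
$$b=q^{4r},\qquad m=q^{r-1}.$$
Then $q^r\ge c\log n/\log\log n$ and $b^{(r+1)q^r}\le n^{1/(10d)}$. The last inequality ensures the condition on $\|g\|_\infty$ for all functions used in Sects. 3 and 6.

A *cube of level $j$* in $[0,1)^p$ is a half-open cube of the grid of mesh $b^{-j}$. Suppose a Borel map $\Omega\to[0,1)^p$ is given, so that we can speak of the points *over* a cube.

The levels are grouped as follows. A *stage of rank* 0 is a single integer. A stage of rank $i\ge1$ is an interval of integers made of a gap of $q^i$ integers followed by $q$ stages of rank $i-1$, called its *parts*. Its length is $(i+1)q^i$. Decompose in this way the stage of rank $r$ which starts at 0. The resulting stages of rank 1 are the *blocks* $B_1,\dots,B_m$, in increasing order.

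For a stage $S$, let $j(S)$ be its least element. An *$S$-cube* is a cube of level $j(S)$. Let $\Theta$ be a set of at most $b^{1/4}$ *marks*. A *history* for $S$ assigns a mark to each block preceding $S$.

Suppose that for each block $B$, $B$-cube $R$, history $\tau$ for $B$ and $\theta\in\Theta$ we have a statistic $M(B,R,\tau,\theta)$ of degree 4. Assume that it is the average, over the cubes $Q\subset R$ of level $j(B)+q$, of statistics which depend only on the points over $Q$ and whose $E_0$-moments of each order are uniformly bounded.

**(2.3) Lemma.** *Let $r\ge2$ and let the sample be $2^{r+1}$-wise independent. Consider the triples $(S,R,\tau)$, where $S$ has positive rank, $R$ is an $S$-cube and $\tau$ is a history for $S$. They can be called good or bad, depending on the sample, so that for large $n$:*

*(a) if $B$ is a block and $(B,R,\tau)$ is good, then $M(B,R,\tau,\theta)$ is within $1/8$ of its $E_0$-mean for all $\theta$;*

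*(b) if $(S,R,\tau)$ is good, $S$ has rank $i\ge2$ and $S'$ is a part of $S$, then the $S'$-cubes $R'\subset R$ for which $(S',R',\tau')$ is bad for some extension $\tau'$ of $\tau$ cover at most a fraction $b^{-q^{i-1}/2}$ of $R$;*

*(c) the single triple of rank $r$ is good with probability tending to 1.*

*Proof.* For a block, let $Y(B,R,\tau)$ be the average over $\theta$ of $(M-E_0M)^2$. For $S$ of rank $i\ge2$, average $Y(S',R',\tau')$ over the $S'$-cubes $R'\subset R$ and the extensions $\tau'$ of $\tau$, and then over the parts $S'$. Call the result $M(S,R,\tau)$, and put $Y(S,R,\tau)=(M-E_0M)^2$.

At rank $i$, $M$ has degree $2^{i+1}$. By induction it is an average, over the cubes in $R$ of level $j(S)+q^i$, of statistics depending only on the points over these cubes and having bounded $E_0$-moments of each order. They are independent under $E_0$. Thus $E_0Y\le Cb^{-q^i}$ at rank $i$, and so $E_0M\le Cb^{-q^{i-1}}$ at rank $i\ge2$.

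Call a triple of rank $i<r$ good if $Y\le b^{-2q^{i-1}}$. Call the triple of rank $r$ good if $M\le b^{-7q^{r-1}/8}$. Then (a) holds since $|\Theta|b^{-2}\to0$. Lemma 2.1 and Markov's inequality give (c).

Every good triple of rank $i\ge2$ has $M\le b^{-7q^{i-1}/8}$. For each $S'$ there are at most $b^{q^{i-1}/4}$ extensions $\tau'$. So the fraction in (b) is at most
$$q\,b^{q^{i-1}/4}\,b^{2q^{i-2}}M\le b^{-q^{i-1}/2}.\qquad\text{Q.E.D.}$$

## 3. Proof of Theorem 1

Let $2^{r+1}\le k<2^{r+2}$ and $\kappa=\min(K,1)/6$. Let $\Omega$ be the image of $[0,1)^2$ under $(x,y)\mapsto(x,\kappa(2+y-2x))$. We use $(x,y)$ as coordinates on $\Omega$, take $p=2$, and write $|R|$ for area in these coordinates. The graph of any 1-Lipschitz function $[0,1]\to[0,1]$ is mapped to the upper boundary of a member of $\mathcal C$.

Suppose $u$ is continuous and piecewise affine on the square, $u=y$ on its boundary, $u_y>0$ and $|u_x|\le u_y$. Its level curves are such graphs, and
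$$u-y=\int_0^1(1_{\{y\le t\}}-1_{\{u\le t\}})\,dt.$$
Extending $u-y$ by zero, we get
$$\nu_n(u-y)\le2\|\nu_n\|_{\mathcal C}.\tag{3.1}$$

Let $A=m^{1/2}$, an integer, and $\Theta=A^{-1}\mathbb Z\cap[-\frac12,\frac12]$. For $\theta\in\Theta$ put $y'=y-\theta(x-\frac12)$ and $y_i=\frac14+i/(2A)$. The *tents*
$$\varphi_{\theta,i}=\big(\min\{x/A,\ (1-x)/A,\ y'-y_{i-1},\ y_i-y'\}\big)^+,\qquad 1\le i\le A,$$
are supported by nonoverlapping parallelograms in the unit square. For a square $Q=z_Q+[0,h)^2$ let $\varphi_{Q,\theta,i}(z)=h\varphi_{\theta,i}((z-z_Q)/h)$. With
$$D_\theta v=(v_y,\ A(v_x+\theta v_y))$$
we have $|D_\theta\varphi_{Q,\theta,i}|\le1$ and $\|\varphi_{Q,\theta,i}\|_{L^2(P)}=cA^{-3/2}|Q|$.

Given a block $B$, a $B$-square $R$ and $\theta$, we average over tents by choosing uniformly one of the last $q$ levels of $B$, then a square $Q\subset R$ of that level, and then $i$. Call $R$ *$\gamma$-rich* if, for every $\theta$, the tents with $|Z(\varphi_{Q,\theta,i})|\ge1/4$ have proportion at least $\gamma$ in this average.

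**(3.2) Lemma.** *Fix $\gamma>0$ and let $n$ be large. If $R$ is $\gamma$-rich and $\theta\in\Theta$, there is a continuous piecewise affine $v$, zero outside $R$, with*
$$|D_\theta v|\le1,\qquad \nu_n(v)\ge c(\gamma)(q/A)^{1/2}|R|.$$
*It is affine on each square of level $j(B)+2q$, apart from exceptional squares covering at most a fraction $CqA/b$ of $R$.*

*Proof.* Let $j_1<\dots<j_q$ be the last $q$ levels of $B$, and $V_0=0$. All squares of level $j_1$ in $R$ are *live*. For $t>1$, a square of level $j_t$ is live if it lies in a live square of level $j_{t-1}$ and $V_{t-1}$ is affine on it with $|D_\theta V_{t-1}|^2\le4q/\gamma$. Set
$$V_t=V_{t-1}+\sum_{Q}\sum_i\operatorname{sgn}\big(Z(\varphi_{Q,\theta,i})\big)\varphi_{Q,\theta,i},$$
where $Q$ runs over the live squares of level $j_t$.

The edges of the tents in one square form at most $CA$ segments, each meeting at most $Cb$ squares of the next level. So the squares dropped for not being affine cover at most a fraction $CqA/b\le\gamma/4$ of $R$. The same count bounds the exceptional squares of $V_q$.

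On each live square of level $j_t$, $D_\theta V_{t-1}$ is constant and $D_\theta(V_t-V_{t-1})$ has integral zero. Hence $\int|D_\theta V_q|^2\le q|R|$. Nothing is added on a square once it is dropped, so the squares dropped for having a large derivative cover at most a fraction $\gamma/4$.

Thus a proportion at least $\gamma/2$ of the tents are used and have $|Z|\ge1/4$. This gives $\nu_n(V_q)\ge c\gamma qA^{-1/2}|R|$. Take $v=V_q/(2(q/\gamma)^{1/2}+1)$. Q.E.D.

First let $r=1$. Then $m=A=1$, $\Theta=\{0\}$, and the only $B_1$-square is the unit square. Let $M_2$ and $M_4$ be the averages of $Z^2$ and $Z^4$ over its tents. Lemma 2.1 gives $E(M_2-1)^2\le Cb^{-q}$ and $EM_4\le C$. So with probability at least $1-\varepsilon$ we have $M_2\ge1/2$ and $M_4\le C/\varepsilon$. The proportion $\gamma$ of tents with $|Z|\ge1/4$ then satisfies $1/2\le1/16+(\gamma M_4)^{1/2}$, so $\gamma\ge c\varepsilon$. Lemma 3.2 and (3.1), with $u=y+v/2$, give $\|\nu_n\|_{\mathcal C}\ge c(\varepsilon)q^{1/2}$, as required.

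Now let $r\ge2$. Apply Lemma 2.3 with $M(B,R,\tau,\theta)$ the average of $\chi(Z)$ over tents. Nothing depends on $\tau$, so we speak of good squares. Assume the event in (c). A good $B$-square has $M\ge1/4$ for all $\theta$, by (2.2). Since $\chi\le3/2$ everywhere and $\chi\le1/16$ on $[-\frac14,\frac14]$, it is $\frac18$-rich.

Let $e_0=0$ and $e_t=j(B_t)+2q$. We construct functions $u_t$ and decreasing sets $G_t$, where $G_t$ is a union of squares of level $e_t$ on each of which $u_t$ is affine. Write
$$w_t=\partial_yu_t,\qquad\sigma_t=-\partial_xu_t/w_t.$$
Start with $u_0=y$ and $G_0=[0,1)^2$. A $B_t$-square $R\subset G_{t-1}$ is *active* if it is good and $|\sigma_{t-1}|\le1/2$ on it. On an active square choose $\theta$ within $1/A$ of $\sigma_{t-1}$, take $v$ from Lemma 3.2, and put
$$u_t=u_{t-1}+w_{t-1}v/16.$$
Elsewhere let $u_t=u_{t-1}$. Let $G_t$ be the union of the active squares with their exceptional squares removed.

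On an active square,
$$w_t=w_{t-1}(1+v_y/16),\qquad(\sigma_t-\sigma_{t-1})w_t=-w_{t-1}(v_x+\sigma_{t-1}v_y)/16.\tag{3.3}$$
Therefore $0<w_t\le2w_{t-1}$, $|\sigma_t-\sigma_{t-1}|\le1/(4A)$ and $|\sigma_t|\le1$. So (3.1) applies to $u_m$.

Let $\mu$ be the probability measure with density $w_m$. Each increment of $u$ vanishes on the boundaries of the squares used to define it. Hence
$$\mu(R)=\int_Rw_t\quad\text{for }t<m\text{ and squares }R\text{ of level at most }j(B_{t+1}).\tag{3.4}$$
We claim that $\mu(G_m)\ge1/2$. A point can be lost in three ways.

(i) *Its slope is too large.* Then $|\sigma_m|>1/2$ there. On each active square $w_{t-1}$ and $\sigma_{t-1}$ are constant, and $v_x,v_y$ have integral zero. So (3.3) gives
$$\int\sigma_t^2w_t-\int\sigma_{t-1}^2w_{t-1}=\int(\sigma_t-\sigma_{t-1})^2w_t\le\frac1{16m}.$$
Thus $\int\sigma_m^2\,d\mu\le1/16$, and these points have $\mu$-measure at most $1/4$.

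(ii) *It lies in an exceptional square.* By (3.4) and $w_t\le2w_{t-1}$, these points have $\mu$-measure at most $CmqA/b\to0$.

(iii) *It lies in $G_{t-1}$ and in a bad $B_t$-square.* Among the stages containing $B_t$ there are then a stage $S$, of some rank $i\ge2$, and a part $S'$ of it, such that the point lies in a good $S$-square $R$ and a bad $S'$-square. Let $s$ and $s'$ be the numbers of blocks preceding $S$ and $S'$. The point is in $G_s$ and $j(S)\ge e_s$, so $w_s$ is constant on $R$. Also $w_{s'}\le2^{q^{i-1}}w_s$. By (3.4) and Lemma 2.3(b), the bad $S'$-squares in $R$ have $\mu$-measure at most
$$(2b^{-1/2})^{q^{i-1}}\mu(R)\le2b^{-1/2}\mu(R).$$
Summing over $R$ and over the at most $2m$ stages $S'$ gives at most $4mb^{-1/2}\to0$.

This proves the claim. By (3.4), $\sum w_{t-1}|R|\ge1/2$ at each step, the sum being over active squares. Hence
$$\nu_n(u_m-y)\ge cm(q/A)^{1/2}=cq^{(3r-1)/4}=c(q^r)^{\eta(k)}.$$
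With (3.1), Theorem 1 follows.

## 4. Lemmas: Matching Moments on Trees

The notation of Sects. 2–3 is not used in this section or the next.

Call a finitely supported law on $\mathbb R^D$ a *$k$-design* if its mixed moments of degree at most $k$ are those of the standard normal law. Let $e_\alpha$ be the orthonormal Hermite polynomials. The condition is that $e_\alpha$ have mean zero for $0<|\alpha|\le k$. Under a $2k$-design the $e_\alpha$ with $|\alpha|\le k$ are orthonormal.

Products, marginals and orthogonal images of $k$-designs are $k$-designs. Gauss quadrature gives a $k$-design on $\mathbb R$ with $k+1$ atoms. If there are at most $H\ge2$ coordinates, each bounded by $H$, then
$$\sum_{|\alpha|\le k}e_\alpha^2\le H^{C(k)}.\tag{4.1}$$

**(4.2) Lemma.** *Let $\mu$ be a $2k$-design with $\sum_{|\alpha|\le k}e_\alpha^2\le\Lambda$ on its support, and let $\mu(F)\le1/(2\Lambda)$. There is a function $\phi$ on the support, zero on $F$, such that $|\phi|\le2\Lambda\mu(F)$ and $1_F-\phi$ is orthogonal to all polynomials of degree at most $k$.*

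*Proof.* Let $\mathbf e$ be the column vector $(e_\alpha)_{|\alpha|\le k}$. The matrix $G=\int_{F^c}\mathbf e\mathbf e^{\mathsf T}d\mu$ is within $1/2$ of the identity in operator norm. Take $\phi=1_{F^c}\,\mathbf e^{\mathsf T}G^{-1}\int_F\mathbf e\,d\mu$. Q.E.D.

Let $M\ge2$. Take an alphabet and a set of *states*, each of size at most $M$, and a finite set of *labels* $\mathcal W\subset[-M,M]^D$ with $D\le M$. The tree of depth $T$ has as nodes the words of length less than $T$. Each node $v$ receives a label $\omega_v$.

A *path* is a word $z_1\dots z_t$, $0\le t\le T$, together with an initial state $\sigma_0$. At step $s$ it leaves the node $v=z_1\dots z_{s-1}$ and collects a *gain* $g(\sigma_{s-1},z_s,\omega_v)\in[-1,1]$. Its new state $\sigma_s$ is a fixed function of the same three arguments. The *score* of a labelling is the largest total gain of a path.

**(4.3) Lemma.** *Let $k_i=2^{i+2}-1$, $r\ge1$ and $2\le q\le M$. Suppose that on $\mathcal W$ there are*

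*(a) a 3-design $\pi_0$ on whose support $g=0$;*

*(b) a $2k_r$-design $\pi$ under which each $g(\sigma,z,\cdot)$ has mean zero.*

*Then for $0\le i\le r$ the labellings of the tree of depth $q^i$ carry a $k_i$-design $\rho_i$ whose score is always at most $C(r)q^{i-1/2}(\log M)^{1/2}$.*

*Proof.* Take $\rho_0=\pi_0$. Suppose $\rho=\rho_{i-1}$ is given, and put $\ell=q^{i-1}$ and $T=q\ell$. Cut the tree of depth $T$ into *patches*, the subtrees of depth $\ell$ rooted at depths $0,\ell,\dots,(q-1)\ell$. Let $\Pi$ be the law of independent $\pi$-labels on a patch.

Any $q$ patches have at most $M^{3\ell}$ coordinates in all. So (4.1), for degree $k_i$, holds on them with a bound $\Lambda=M^{C\ell}$. On a single patch define
$$\psi=\sum_{0<|\alpha|\le k_i}\rho(e_\alpha)e_\alpha.$$
Then $|\psi|\le\Lambda$, $\Pi(\psi)=0$, and $\Pi(\psi e_\alpha)=\rho(e_\alpha)$ for $0<|\alpha|\le k_i$. Choose $x=C(T\ell\log M)^{1/2}$ so large that
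$$3qM\exp(-x^2/(2T))\le1/(2q\Lambda^2).$$

For a patch $\beta$ rooted at depth $t\ell$, let $F_\beta$ be the following event: for some initial state and some $t'\le t$, the first $t'\ell$ steps toward the root of $\beta$ have total gain greater than $x$. It depends only on the ancestor patches of $\beta$. It is empty for the top patch, and it implies $F_{\beta'}$ for all descendants $\beta'$.

We label the patches one at a time, ancestors first. Given all earlier labels, the conditional law on $\beta$ will be
$$\rho\ \text{ on }F_\beta,\qquad(1-\phi_\beta\psi)\Pi\ \text{ off }F_\beta.\tag{4.4}$$
Here $\phi_\beta$ is a function of the ancestor patches with $|\phi_\beta|\le1/(q\Lambda)$, so (4.4) is a probability law. We show inductively that $\phi_\beta$ can be chosen so that the joint law constructed so far remains a $k_i$-design.

Split $F_\beta$ according to the least $t'$ in its definition. Each piece depends only on the first $t'$ ancestor patches, and on that piece all of them were drawn from the second law in (4.4). Its probability is thus at most $(1+1/q)^q<3$ times its probability under independent $\pi$-labels. Under the latter, the gains along a fixed path are martingale differences bounded by 1. Azuma's inequality gives
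$$\Pr(F_\beta)\le3qM\exp(-x^2/(2T))\le1/(2q\Lambda^2).$$
The ancestors form a $k_i$-design, and $k_i=2k_{i-1}+1$. Lemma 4.2 therefore supplies $\phi_\beta$, zero on $F_\beta$ and of the required size, with $1_{F_\beta}-\phi_\beta$ orthogonal to all polynomials of degree at most $k_{i-1}$ in the ancestors.

For $0<|\alpha|\le k_i$, the conditional mean of $e_\alpha$ on the patch $\beta$ is now
$$(1_{F_\beta}-\phi_\beta)\rho(e_\alpha).\tag{4.5}$$
Since each kernel depends only on ancestors, this is also the conditional mean given all patches other than $\beta$ and its descendants.

Consider a nonconstant Hermite polynomial of degree at most $k_i$ in the patches labelled so far. It is a product of factors, one for each patch involved. Call an involved patch *terminal* if none of its descendants is involved. If some terminal patch has a factor of degree at most $k_{i-1}$, then (4.5) vanishes for that factor, and the product has mean zero.

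Otherwise there is exactly one terminal patch, because $2(k_{i-1}+1)>k_i$. The other factors belong to its ancestors and have total degree at most $k_{i-1}$. The mean is again zero, by (4.5) and the choice of $\phi$. This completes the construction of the $k_i$-design $\rho_i$.

On any path, consider the last patch $\beta$ for which $F_\beta$ fails. The gain before $\beta$ is at most $x$, and the gain inside $\beta$ is at most $\ell$. All later patches were drawn from $\rho$. So the score is at most
$$x+\ell+q\cdot Cq^{i-3/2}(\log M)^{1/2}\le C'q^{i-1/2}(\log M)^{1/2}.\qquad\text{Q.E.D.}$$

## 5. Proof of Theorem 2

We may assume $k=2^{r+2}-1$ with $r\ge0$. Squares of level $j$ are now the half-open dyadic squares of side $2^{-j}$ in $[0,1)^2$.

Let $\mathcal G$ consist of the sets $\{(x,y)\in[0,1)^2:y\le f(x)\}$, where $f:\mathbb R\to\mathbb R$ has all difference quotients in $[\frac12,2]$, together with the sets obtained by deleting any part of the graph. Such a graph meets at most $2^{j+1}$ squares of level $j$. We first construct a substitute for white noise.

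**(5.1) Lemma.** *For large $J$ there is a random function $\xi$, with a constant value $2^J\xi_Q$ on each square $Q$ of level $J$, such that $(\xi_Q)$ is a $k$-design and always*
$$|\xi_Q|\le CJ,\qquad\sup_{G\in\mathcal G}\Big|\int_G\xi\Big|\le CJ^{\eta(k)}(\log J)^2.$$

*Proof.* If $r\ge1$, put $q=\lceil J^{1/r}\rceil$, $T=q^r$ and $A=\lceil(T/q)^{1/2}\rceil$. If $r=0$, put $T=J$. Choose $N=2^s$ with $T^2\le N<2T^2$.

We specify the coefficients of $\xi$ in the orthonormal Haar basis, which consists of the constant and three types of functions $h_Q$ for each square $Q$ of level less than $J$. The coefficients will form a $k$-design and be bounded by $CN^{1/2}\le CJ$. This gives the assertions about $(\xi_Q)$.

For the constant and the levels below $s$, use independent copies of a fixed $k$-design on $\mathbb R$. Only squares met by the graph contribute to the integrals $\int_Gh_Q$, so these terms contribute at most $Cs$.

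Divide the other Haar functions into $6s$ families, by type and by level modulo $2s$. Different families will be independent. It suffices to make the contribution of each at most $CsT^{\eta(k)}$. Interchanging the coordinates takes members of $\mathcal G$ to complements of members. So we may assume that the functions in the family have integral zero on vertical lines. By approximation we may also assume $f\in C^1$.

Let the family have levels $j_0+2st$, $t\ge0$, where $s\le j_0<3s$. The *nodes* of generation $t$ are the squares of level $j_0-s+2st$. A node has $N^4$ children. Its label $\omega$ is the $N\times N$ array of coefficients of the functions of level $j_0+2st$ supported in it. We label the trees of this forest independently, to depth $T$, and discard coefficients of level $J$ or more.

For one node put
$$\Psi(x,y)=\int_{-\infty}^y\sum_Q\omega_Qh_Q(x,t)\,dt.$$
This function vanishes outside the node, and $|\Psi|\le|\omega_Q|/2$ on $Q$. The node contributes $\int\Psi(x,f(x))\,dx$. Rescaling a node of side $a$ to the unit square preserves slopes and the values of $\Psi$, and divides the contribution by $a$. In each generation the sides of the nodes met by the graph add up to at most 2.

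*Sparse labels.* Choose one of the $N$ columns uniformly, fill it with independent symmetric values $\pm N^{1/2}$, and put zeros elsewhere. This law $\pi_0$ is a 3-design. A node of side $a$ with such a label contributes at most $aN^{-1/2}$ in absolute value. All sparse nodes together therefore contribute at most $2TN^{-1/2}\le2$. If $r=0$, we use independent sparse labels everywhere and are done. Now let $r\ge1$.

*Regular labels.* Suppose $|\omega_Q|\le C$ for all $Q$, and rescale the node to the unit square. Let $\Theta=N^{-1}\mathbb Z\cap[\frac12,2]$ and $h=A/N$. For $\theta\in\Theta$ and $z\in\mathbb R^2$, write $z_t=z-t(1,\theta)$ and define
$$U_\theta(z)=\frac1h\int_0^h\Psi(z_t)\,dt,\qquad W_\theta(z)=\int_0^h\Big(1-\frac th\Big)\Psi(z_t)\,dt,\qquad V_\theta=\partial_yW_\theta.$$
Clearly $|W_\theta|\le CA/N$. The segment of integration meets at most $CA$ of the squares $Q$. So, as linear forms in $\omega$, $U_\theta(z)$ and $V_\theta(z)$ have at most $CA$ nonzero coefficients, bounded by $1/A$ and by 1 respectively.

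On each cell of the grid of mesh $1/(2N)$, $\Psi$ is affine with gradient at most $CN$. The segment crosses the lines of this grid transversally. If $|z-z'|\le2N^{-2}$, then $z_t$ and $z'_t$ lie in the same cell except for $t$ in a set of measure at most $CA|z-z'|$. Hence $U_\theta$ and $V_\theta$ are continuous, and they oscillate by at most $CA/N$ on each child of the node.

Integration by parts gives $(\partial_x+\theta\partial_y)W_\theta=\Psi-U_\theta$ off the vertical grid lines. Thus $W_\theta$ is continuous, and is $C^1$ off those lines. Along the graph, except at finitely many points,
$$\Psi=U_\theta+(\theta-f'(x))V_\theta+\frac{d}{dx}W_\theta(x,f(x)).\tag{5.2}$$

Take the $\omega_Q$ to be independent copies of a fixed $4k$-design on $\mathbb R$. Put $\bar U=C_1(s/A)^{1/2}$ and $\bar V=C_1(sA)^{1/2}$. Let $F$ be the event that $|U_\theta(z)|>\bar U$ or $|V_\theta(z)|>\bar V$ for some $\theta\in\Theta$ and the center $z$ of some child. Hoeffding's inequality gives $\Pr(F)\le CN^5\exp(-cC_1^2s)$.

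For a large constant $C_1$, (4.1) allows us to apply Lemma 4.2 with $2k$ in place of $k$. Multiplying the law by $1-1_F+\phi$ gives a $2k$-design $\pi$ supported off $F$. Its labels are called *regular*. For large $N$ none of them is sparse.

*The gains.* The letters are the centers $z$ of the children, and the states are the pairs $(\theta,\epsilon)\in\Theta\times\{-1,1\}$. At a sparse label the gain is zero and the state is unchanged. At a regular label the gain is $\epsilon U_\theta(z)/\bar U$, the sign $\epsilon$ is kept, and $\theta$ is replaced by a point $\theta'\in\Theta$ nearest to
$$\theta-\epsilon\gamma V_\theta(z),\qquad\gamma=1/(\bar VT^{1/2}).$$
This update and its analysis are those of online gradient descent (Zinkevich [13]). For every $p\in[\frac12,2]$,
$$(\theta'-p)^2\le(\theta-p)^2-2\epsilon\gamma(\theta-p)V_\theta(z)+1/T+C/N.$$
Summing over the regular nodes of any path gives
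$$\epsilon\sum(\theta-p)V_\theta(z)\le C\bar VT^{1/2}.\tag{5.3}$$
The gain at a regular label is linear in $\omega$, so it has $\pi$-mean zero. Lemma 4.3, with $M=N^4$, provides a $k$-design of labels with score at most $CT(s/q)^{1/2}$.

Fix $f$ and $\epsilon$, and give each root the state $(1,\epsilon)$. This determines a state at every node. In each regular node use (5.2) with the $\theta$ of that node. The graph meets a node in one arc, so the last terms of (5.2) contribute at most $CTA/N\le C$ in all.

For each $x$, the nodes containing $(x,f(x))$ form a path. In the other two terms of (5.2), replace this point by the center of the child containing it. The total error is again at most $CTA/N$. The score bound and (5.3), with $p=f'(x)$, now apply for each $x$. Integrating in $x$, we find that $\epsilon$ times the contribution of the family is at most
$$C\bar UT(s/q)^{1/2}+C\bar VT^{1/2}+C\le CsT^{3/4}q^{-1/4}=CsT^{\eta(k)}.\qquad\text{Q.E.D.}$$

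The errors made in passing from $\xi$ to points are controlled by ordinary chaining, as in [5, Theorem 2].

**(5.4) Lemma.** *Let $\mu=\sum\mu_i$ be a finite sum of independent centered random signed measures on $[0,1)^2$. Let $0\le j_0\le j_1$ and $a>0$, and suppose that for all measurable $H$,*
$$|\mu_i(H)|\le a2^{-j_1},\qquad E\mu(H)^2\le a^2|H|,\qquad\mu(H)\ge-a2^{j_1}|H|.$$
*If $j_0=0$, or if every square of level $j_0$ has $\mu$-measure zero, then $E\|\mu\|_{\mathcal G}\le Ca(j_1-j_0+1)$.*

*Proof.* Let $G_j$ be the union of the squares of level $j$ contained in $G$, and $G^j$ the union of those meeting $G$. Each is bounded by a monotone lattice path, so has at most $4^{2^j}$ possible values. Also $|G^j\setminus G_j|\le2^{1-j}$.

By Bernstein's inequality [12, Lemmas 2.2.9–10], the expected maximum of $|\mu|$ over $h$ sets of area at most $v$ is at most
$$Ca\big[(v\log(1+h))^{1/2}+2^{-j_1}\log(1+h)\big].$$
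This is at most $Ca$ for the sets $G_{j+1}\setminus G_j$, for each $j<j_1$, and likewise for the sets $G^{j_1}\setminus G_{j_1}$ and $G_0$. The third hypothesis gives
$$|\mu(G\setminus G_{j_1})|\le|\mu(G^{j_1}\setminus G_{j_1})|+2a.$$
Now sum from $j_0$ to $j_1$. Q.E.D.

We turn to the sample. Each member of $\mathcal C$ is, up to boundary points, the region between two curves from $(0,1)$ to $(1,0)$ whose increments lie in the cone spanned by $(1,K)$ and $(0,-1)$. One of the curves consists of the left and bottom sides of $I^2$.

Apply an affine map which sends these two vectors to positive multiples of $(1,2)$ and $(2,1)$, and sends $I^2$ onto a parallelogram $\Omega\subset(0,1)^2$. Each member of $\mathcal C$, including $\Omega$ itself, becomes $G\setminus G'$ with $G'\subset G$ both in $\mathcal G$. We construct the sample in $\Omega$.

Put $L=\log n$, $\delta=L^{-2}$ and $\lambda=(1-\delta)n/|\Omega|$. Choose $J$ so that $m=\lambda4^{-J}$ lies in $[L^8,4L^8)$, and take $\xi$ from Lemma 5.1. Given $\xi$, choose independent variables $\zeta_Q$, one for each square of level $J$, such that

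- their first $k$ cumulants are $0,\delta m,m,\dots,m$;
- $|\zeta_Q|\le C(\delta m)^{1/2}$;
- $n_Q=m+((1-\delta)m)^{1/2}\xi_Q+\zeta_Q$ is an integer.

To see that this is possible, divide $\zeta_Q$ by $(\delta m)^{1/2}$. Its prescribed moments tend to the normal ones, and its permitted values form a shifted lattice whose mesh tends to zero. Take a $k$-design with $k+1$ atoms, move the atoms to nearest lattice points, and solve the Vandermonde system for the prescribed moments. By continuity the weights are positive for large $n$.

We have $|n_Q-m|\le CLm^{1/2}\le\delta m/2$. The conditional moments of the $\zeta_Q$ through order $k$ do not depend on $\xi$. So, by addition of cumulants, the joint moments of the $n_Q$ through degree $k$ are those of independent Poisson variables of mean $m$.

Place $n_Q$ independent uniform points in each $Q$, and let $\Xi$ be their counting measure. The squares meeting $\partial\Omega$ have total area $O(2^{-J})=o(\delta)$. Hence for large $n$, always,
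$$(1-2\delta)n\le\Xi(\Omega)\le n.$$
Keep the points in $\Omega$, add $n-\Xi(\Omega)$ independent uniform points of $\Omega$, and list all $n$ points in random order. This sample is exchangeable.

To check $k$-wise independence, partition $\Omega$ into Borel sets $H_1,\dots,H_l$ of relative areas $p_1,\dots,p_l$. Multinomial moments of degree $j$ are polynomials of degree at most $j$ in the number of trials. So the counts $\Xi(H_i)$ have the joint moments, through degree $k$, of independent Poisson variables $Y_i$ of means $\lambda|H_i|$.

Let $N_i$ be the final count in $H_i$, write $(N)_j=N(N-1)\cdots(N-j+1)$, and let $|\alpha|=k$. The conditional expectation of $\prod_i(N_i)_{\alpha_i}$ given $\Xi$ is a polynomial $F$ of degree at most $k$ in the $\Xi(H_i)$. Its mean is therefore $EF(Y)$.

Now $E(F(Y)\mid\sum Y_i=t)$ is a polynomial of degree at most $k$ in $t$. For $t=0,\dots,n$ it equals $(n)_k\prod p_i^{\alpha_i}$, since $t$ independent uniform points are then completed by $n-t$ more. So it is constant, and
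$$E\prod_i(N_i)_{\alpha_i}=(n)_k\prod_ip_i^{\alpha_i}.$$
By exchangeability, any $k$ of the points are independent and uniform on $\Omega$.

It remains to bound the discrepancy. With $P_Q$ the uniform law on $Q$,
$$\Xi-\lambda\,dz=((1-\delta)\lambda)^{1/2}\xi\,dz+\sum_Q\zeta_QP_Q+\Big(\Xi-\sum_Qn_QP_Q\Big).$$
By Lemma 5.1 the first term has $\mathcal G$-norm at most $Cn^{1/2}L^{\eta(k)}(\log L)^2$. Lemma 5.4, applied conditionally, bounds the expected norms of the other terms and of the centered counting measure of the added points:

| Measure | $a$ | $j_0$ | $j_1$ | Bound |
|---|---|---|---|---|
| second term | $C(\delta n)^{1/2}$ | $0$ | $J$ | $Cn^{1/2}$ |
| third term | $Cn^{1/2}$ | $J$ | $\lfloor\log_4n\rfloor$ | $Cn^{1/2}\log L$ |
| added points | $C(\delta n)^{1/2}$ | $0$ | $\lfloor\log_4(\delta n)\rfloor$ | $Cn^{1/2}$ |

For $H\subset\Omega$, the quantity $n(P_n-P)(H)$ is the sum of $\Xi(H)-\lambda|H|$, the centered count of added points in $H$, and $(\lambda|\Omega|-\Xi(\Omega))|H|/|\Omega|$. For $H$ in the image of $\mathcal C$, each of these is controlled by the norms just estimated. Dividing by $n^{1/2}$ proves Theorem 2.

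## 6. Smooth Boundaries and Convex Sets

To prove Theorem 3 we return to the notation of Sect. 2, with $p=d-1$. Let $D^pg$ be the vector of partial derivatives of order $p$.

For $\mathcal C(d-1,d,K)$ put $f_0=\kappa=\min(K,1)/4$. For convex sets put $\kappa=1/4$ and, as in [5, Sect. 5], $f_0(x)=\frac34-|x-(\frac12,\frac12)|^2$. Suppose $g$ is smooth, has compact support in $(0,1)^p$, and satisfies $|D^pg|\le\kappa$. By integration, $g$ and all its lower derivatives are bounded by $\kappa$. So $0\le f_0+g\le1$ on $I^p$, and its subgraph belongs to $\mathcal C$. Let $\Omega$ be the band $|x_d-f_0|\le\kappa$ over $[0,1)^p$, with its projection onto that cube.

Fix a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)^p$, such that $D^p\varphi$ is bounded by 1 and is 1-Lipschitz. Let $\epsilon=c_1m^{-1/2}$, with $c_1$ small. For a cube $Q$ of level $j_t=j(B_t)+q$ with lower corner $x_Q$, put
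$$\varphi_Q(x)=\epsilon b^{-pj_t}\varphi(b^{j_t}(x-x_Q)).$$
Let $\Phi_t$ be the sum of the $\varphi_Q$ over all such $Q$.

Take $\Theta=\{0,1\}$. A history $\tau$ for $B_t$ defines $f_\tau=f_0+\sum_{s<t}\tau_s\Phi_s$. The set $\{f_\tau<x_d\le f_\tau+\varphi_Q\}$ lies in $\Omega$ and has volume $\epsilon|Q|^2\int\varphi$. Let $Z_{Q,\tau}$ be $Z$ of its indicator.

Apply Lemma 2.3 with $M(B_t,R,\tau,\theta)$ the average of $Z_{Q,\tau}+\chi(Z_{Q,\tau})$ over $Q\subset R$, and assume the event in (c). Since $z+\chi(z)\le2z^+$, (2.2) shows that the average of $Z_{Q,\tau}^+$ is at least $1/8$ for a good triple.

Starting from $g_0=0$, we add some of the $\varphi_Q$ at each step $t$. We record the mark 1 on the cubes where a bump is added and 0 elsewhere. For every stage $S$, the history so recorded is constant on each $S$-cube. Call a $B_t$-cube $R$, with recorded history $\tau$, *active* if

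- it lies in a cube active at step $t-1$, when $t>1$;
- the triple $(B_t,R,\tau)$ is good;
- $\sup_R|D^pg_{t-1}|\le\kappa/2$.

Obtain $g_t$ by adding, in each active cube, all $\varphi_Q$ with $Z_{Q,\tau}>0$. Then $|D^pg_t|\le\kappa/2+\epsilon\le\kappa$.

On a $B_t$-cube, $D^pg_{t-1}$ oscillates by at most $C\epsilon$, and each $D^p\varphi_Q$ has integral zero. So $\int|D^pg_t|^2$ increases by at most $C\epsilon^2$ at each step, and $\int|D^pg_m|^2\le Cc_1^2$. On a cube dropped by the third condition we have $|D^pg_m|\ge\kappa/4$ for large $n$. For small $c_1$ these cubes have total volume at most $1/4$.

A point dropped by the second condition lies in a good $S$-cube and a bad $S'$-cube, for its recorded histories, where $S'$ is a part of $S$. By Lemma 2.3(b) such points have volume at most $2mb^{-1/2}\to0$.

The active cubes thus have volume at least $1/2$ at every step. Each step increases the value of $\nu_n$ on the subgraph by at least $c\epsilon^{1/2}$. Comparing the subgraphs of $f_0+g_m$ and $f_0$, we get
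$$2\|\nu_n\|_{\mathcal C}\ge cm\epsilon^{1/2}\ge c'm^{3/4}=c'(q^r)^{3(r-1)/(4r)},$$
which proves Theorem 3.
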